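# Fitting Noise Requires Superlinear or Exponential Width in Shallow PINNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a one-hidden-layer Physics-Informed Neural Network (PINN) must be for its risk on $N$ noisy solution samples to fall a fixed amount below the noise variance. Earlier work showed that about $N$ parameters are necessary, by an argument that does not exploit the PDE residual. We show that the integrated residual changes the answer. For the Hamilton–Jacobi–Bellman (HJB) PDE in $n$ space dimensions and predictors with bounded output, no network suffices when $n=1$. The critical width is $e^{\Theta(N)}$ when $n=2$ and $\Theta(N^{n/(n-2)})$ when $n\ge3$. Here the weights are unrestricted and every neuron may have its own activation. The same thresholds hold for divergence-free networks on the Navier–Stokes equations. For tanh networks with polynomially bounded outer weights, the critical width is $N^{4+o(1)}$ when $n=3$ and $N^{(n+2)/(n-2)+o(1)}$ when $n\ge4$. With two hidden layers, $O(N^2)$ parameters suffice when $n=2$ and $O(N)$ when $n\ge3$. Well below the critical width, every shallow network whose risk is close to that of the true solution is accurate, even if it has far more parameters than samples.

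## 1 Introduction

A PINN (Raissi et al., 2019) approximates the solution of a PDE by minimising the sum of a residual penalty and a data misfit. When the data are noisy, the exact solution has expected risk equal to the noise variance $\sigma^2$. A network with smaller risk has fitted part of the noise while nearly satisfying the PDE. The size at which this becomes possible tells us how large a network must be to reach such a risk. It also tells us how far the physics alone protects against overfitting.

Andre-Sloan, Mukherjee and Colbrook (2025) began the study of this threshold. For the HJB PDE and bounded weights, they showed that a risk of order $\eta$ below the noise level requires a parameter count $d_N$ with $d_N\log d_N\gtrsim N\eta^2$. They asked whether this relation is sufficient, and what happens for deeper networks and for the Navier–Stokes equations. Their proof bounds the residual term below by zero, so the resulting scaling is that of ordinary regression.

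This paper keeps the residual term. We find that it forces shallow networks to be much larger than any count of parameters would suggest.

### 1.1 The Setup

Let $u$ solve $\mathcal Lu=0$ on a space-time domain $\mathcal D$, and suppose we observe $y_i=u(X_i)+z_i$ at $N$ random points. The risk of a predictor $h$ is
$$
\mathcal R(h)=\mathcal P(h)+\frac1N\sum_{i=1}^N\big(h(X_i)-y_i\big)^2 .
$$
The physics loss $\mathcal P$ consists of the integral of $(\mathcal Lh)^2$ and any initial or boundary penalties. This is the objective of training with freshly sampled collocation points. Fixed collocation points are treated in Remark 4.7.

**Question:** *Which network sizes are necessary and sufficient for some predictor to have $\mathcal R(h)\le\sigma^2-\eta$?*

### 1.2 Informal Statement of the Main Result

*Under the HJB PINN loss, a shallow network of width $k$ has only*
$$
\Phi(k)=\begin{cases}1,&n=1,\\ \log (2k),&n=2,\\ k^{1-2/n},&n\ge3\end{cases}\tag{1}
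$$
*degrees of freedom with which to fit noise. Its risk can fall a fixed amount below $\sigma^2$ exactly when $\Phi(k)\gtrsim N$.*

The table gives the resulting critical widths and compares them with deeper networks.

| $n$ | Arbitrary activations and weights | tanh, polynomial outer weights | Parameters sufficient with two hidden layers |
|---|---|---|---|
| $1$ | impossible | impossible | impossible |
| $2$ | $e^{\Theta(N)}$ | $e^{\Theta(N)}$ | $O(N^2)$ |
| $3$ | $\Theta(N^3)$ | $N^{4+o(1)}$ | $O(N)$ |
| $\ge4$ | $\Theta(N^{n/(n-2)})$ | $N^{(n+2)/(n-2)+o(1)}$ | $O(N)$ |

**Method of Proof:** The argument uses no covering of the weights. It has three steps.

- Lemma 4.9 shows that the physics loss controls a parabolic Sobolev norm of the predictor.
- Lemma 4.10 shows that, on a bounded domain, the Fourier transform of a width-$k$ network obeys the $L^1$ bound it would obey if it were supported on $k$ tubes of unit radius. This holds however strongly the neurons cancel. Each Fourier coefficient of the noise has size $N^{-1/2}$, and Lemma 4.11 deduces that the correlation between network and noise is $O(\sqrt{\Phi(k)/N})$ times the Sobolev norm.
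- Lemmas 4.12 and 4.13 attain this bound by placing a narrow spike at the data points. All the spikes share one set of $k$ directions.

## 2 Related Works

The bound of Andre-Sloan et al. (2025) follows the covering method of Bubeck and Sellke (2023), who related the number of parameters to the Lipschitz constant of a predictor that fits noise. Wu et al. (2023) proved a requirement of $\tilde\Omega(N\eta^2)$ parameters in regression. Shmalo (2026) removed the weight bounds from the Lipschitz law for shallow piecewise linear networks. Without a penalty, $O(N)$ parameters can memorise the data (Baum, 1988), so a superlinear bound for PINNs has to use the residual. We know of no earlier bound of this kind.

Doumèche et al. (2025) showed that PINNs with unbounded weights can overfit a fixed set of collocation points. Doumèche (2026) found minimax rates for physics-informed regression, attained by kernel estimators with an additional Sobolev penalty. Andre-Sloan et al. (2026) proved generalisation bounds for Navier–Stokes PINNs and listed size lower bounds for these equations as an open direction. Theorem 4.5 gives sharp bounds for divergence-free networks.

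Several of our tools come from elsewhere. Chui et al. (1994) showed that one hidden layer of threshold units cannot give localised approximation, whereas two can. Eldan and Shamir (2016) separated depths in high dimension by confining the spectrum of a weighted shallow network to tubes. Their weight is band-limited and so has unbounded support, and Lemma 4.10 is a substitute on bounded domains. Its proof combines two known ideas. One is the compatibility of ridge functions with orthogonal polynomials on a ball (Logan and Shepp, 1975; Petrushev, 1998; Maiorov, 1999). The other is the reproducing filter of a translation-invariant space, which goes back to Juditsky and Nemirovski; see Ostrovskii (2024, Propositions 2.2 and 2.3). For tanh networks we use the ridgelet transform of Candès (1999). Fitting data by spikes of small Sobolev norm is a classical device; see Nadler et al. (2009).

## 3 Mathematical Setup of the HJB PINN Loss

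Let $\mathcal D=(-B,B)^n\times(0,T)$, with initial face $\Gamma_0$ and lateral boundary $\Gamma_b$. Write $d=n+1$ and $X=(x,t)$. The operators $\nabla$ and $\Delta$ act on $x$. Let
$$
\mathcal Lh=\partial_th-\Delta h+|\nabla h|^2,
$$
and let $u\in C^\infty(\overline{\mathcal D})$ satisfy $\mathcal Lu=0$.

The labels are $y_i=u(X_i)+z_i$. The pairs $(X_i,z_i)$ are i.i.d., with $\mathbb E[z_i\mid X_i]=0$, $|z_i|\le Z$ and $\mathbb Ez_i^2=\sigma^2>0$. The points $X_i$ have a bounded density supported in a compact set $\mathcal D'\subset\mathcal D$. We fix $M>\|u\|_\infty+Z$.

**Definition 3.1 (Classes of NNs).** Let $\mathcal H=\{h\in C^2(\overline{\mathcal D}):|h|\le M\}$. A *$k$-ridge sum* is a function $\sum_{j=1}^kg_j(w_j\cdot X)$ with $w_j\in\mathbb R^d$ and continuous profiles $g_j:\mathbb R\to\mathbb R$.

- $\mathcal S_k$ is the set of $k$-ridge sums in $\mathcal H$ with $C^2$ profiles.
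- For a fixed $A\ge2$, $\mathcal T_k$ is the set of functions $\sum_{j=1}^ka_j\tanh(w_j\cdot X+b_j)$ in $\mathcal H$ with $\sum_j|a_j|\le N^A$.

Thus $\mathcal S_k$ contains every width-$k$ shallow network with $C^2$ activations whose output on $\mathcal D$ lies in $[-M,M]$. Its weights and activations need not be bounded.

**Definition 3.2 (Loss).** For $\lambda_r>0$ and $\lambda_0,\lambda_b\ge0$, the risk $\mathcal R$ is that of Section 1.1 with
$$
\mathcal P(h)=\lambda_r\|\mathcal Lh\|_{L^2(\mathcal D)}^2+\lambda_0\|h-u\|_{L^2(\Gamma_0)}^2+\lambda_b\|h-u\|^2_{L^2(\Gamma_b)} .
$$
Given $\eta\in(0,\sigma^2)$ and $\delta\in(0,1)$, the *critical width* of either family is the least $k$ such that, with probability at least $1-\delta$, some member of width $k$ has $\mathcal R(h)\le\sigma^2-\eta$.

Put $\mu(f)=N^{-1}\sum_iz_if(X_i)$ and $\|f\|_N^2=N^{-1}\sum_if(X_i)^2$. Expanding the square gives
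$$
\mathcal R(h)=\mathcal R(u)-2\mu(h-u)+\|h-u\|_N^2+\mathcal P(h),\qquad \mathcal R(u)=\frac1N\sum_iz_i^2. \tag{2}
$$

We fix an open box $U$ with $\mathcal D'\subset U\Subset\mathcal D$. For any open set $O$, let
$$
\|v\|_{W(O)}^2=\int_O v^2+|\nabla v|^2+|D_x^2v|^2+|\partial_tv|^2 .
$$
We write $\hat f(\omega)=\int f(X)e^{-i\omega\cdot X}dX$ with $\omega=(\xi,\tau)$. Constants $c,C>0$ may depend on the domain, $u$, $M$, the loss weights and the data distribution. They never depend on $N$, $k$ or the predictor. All infima below are measurable, since $\mathcal R$ is continuous on the separable space $C^2(\overline{\mathcal D})$.

## 4 Main Results

**Theorem 4.1.** *Let $\eta\in(0,\sigma^2)$ and $\delta\in(0,1)$. If, with probability at least $1-\delta$, some $h\in\mathcal S_k$ has $\mathcal R(h)\le\sigma^2-\eta$, then*
$$
\Phi(k)\ge c(1-\delta)^2\eta^2N .
$$
*For $n=1$ this holds with $\mathcal H$ in place of $\mathcal S_k$. Conversely, such an $h\in\mathcal S_k$ exists with probability at least $1-\delta$ whenever*
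$$
\Phi(k)\ge \frac{CN}{\delta(\sigma^2-\eta)} .
$$
*Hence, for large $N$, the critical width of $\mathcal S_k$ is infinite if $n=1$, is $e^{\Theta(N)}$ if $n=2$, and is $\Theta(N^{n/(n-2)})$ if $n\ge3$.*

The next theorem describes what happens below the threshold.

**Theorem 4.2.** *For all $k$ and $N$ there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C(\sqrt{\Phi(k)/N}+\Phi(k)/N)$ such that*
$$
\|h-u\|_N^2+\tfrac12\mathcal P(h)\le\mathcal R(h)-\mathcal R(u)+\Xi\qquad\text{for all }h\in\mathcal S_k. \tag{3}
$$
*If $\lambda_0,\lambda_b>0$, one can take $\mathbb E\,\Xi\le C\Phi(k)/N$, and $\|h-u\|^2_{L^2(\mathcal D)}\le C\mathcal P(h)$. In that case, for every $\varepsilon>0$, all $N\ge N_0(\varepsilon)$ and all $k\ge N^\varepsilon$,*
$$
c\min\Big\{1,\frac{\Phi(k)}N\Big\}\le\sigma^2-\mathbb E\inf_{\mathcal S_k}\mathcal R\le C\min\Big\{1,\frac{\Phi(k)}N\Big\}. \tag{4}
$$

Inequality (3) applies to any member of $\mathcal S_k$, however it was trained. For example, let $n=2$ and $\lambda_0,\lambda_b>0$. Networks whose risk is at most $\mathcal R(u)$ then have squared $L^2$ error $O(\log(2k)/N)$ in expectation.

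Fixing the activation raises the threshold further when $n\ge3$.

**Theorem 4.3.** *The critical width of $\mathcal T_k$ is $e^{\Theta(N)}$ if $n=2$. For $n\ge3$ it is $N^{\gamma_n+o(1)}$, where $\gamma_3=4$ and $\gamma_n=(n+2)/(n-2)$ for $n\ge4$.*

One more hidden layer removes the obstruction.

**Theorem 4.4.** *Let $n\ge2$ and $\varepsilon>0$. There is a data-dependent tanh network $h\in\mathcal H$ with two hidden layers and $\mathbb E\mathcal R(h)\le\varepsilon$. It has at most $C_\varepsilon N^2$ parameters if $n=2$, and at most $C_\varepsilon N$ if $n\ge3$.*

For the Navier–Stokes equations, let $(u,\mathsf p_*)$ be a smooth incompressible solution on $\overline{\mathcal D}$ with viscosity $\nu>0$. The labels are noisy velocities, $\sigma^2=\mathbb E|z_i|^2$, and $M>\|u\|_\infty+Z+\|\mathsf p_*\|_\infty$. Let $\mathcal S_k$ now consist of pairs $(h,\mathsf p)$ with $|h|,|\mathsf p|\le M$, where $h$ is a divergence-free $k$-ridge sum with profiles in $C^2(\mathbb R,\mathbb R^n)$ and $\mathsf p$ is any $C^1$ function. Such an $h$ arises, for example, as the curl of a shallow network. In the loss, replace $\mathcal Lh$ by
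$$
\partial_th+(h\cdot\nabla)h+\nabla\mathsf p-\nu\Delta h .
$$

**Theorem 4.5.** *Theorem 4.1 holds in this setting for $n=2,3$. The critical width is $e^{\Theta(N)}$ in two dimensions and $\Theta(N^3)$ in three.*

**Remark 4.6 (Weight of the data term).** We have normalised this weight to one. With weight $\lambda_s$, the noise level is $\lambda_s\sigma^2$. The HJB and Navier–Stokes experiments of Andre-Sloan et al. (2025) use $\lambda_s=1/2$, for which the exact solution already has expected risk $\sigma^2/2$. Their observation of losses below $\sigma^2$ at moderate widths therefore does not conflict with our results.

**Remark 4.7 (Fixed collocation points).** Suppose the integrals in $\mathcal P$ are approximated using point sets whose empirical measures are within Wasserstein distance $\epsilon$ of uniform. If $\|h\|_{C^3}\le Q$ with $Q\ge1$, the integrands are $CQ^4$-Lipschitz, so the risk changes by at most $C\epsilon Q^4$. For networks with $Q$ polynomial in $N$, our width lower bounds therefore hold for the collocation loss on a grid with polynomially many points. The tanh networks we construct for $n\ge3$ have polynomial $Q$, so the exponent $\gamma_n$ is sharp for that loss too. Some such condition is needed, because steep neurons can hide between fixed points (Doumèche et al., 2025).

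**Remark 4.8 (Data near the boundary).** The critical widths keep their orders for any bounded density on $\mathcal D$. Samples outside a compact set $\mathcal D'$ lower the risk by at most $N^{-1}\sum_iz_i^2\mathbf 1_{X_i\notin\mathcal D'}$, whose mean is below $\eta(1-\delta)/2$ when $\mathcal D'$ is large. The lower bound proofs then apply to $z_i\mathbf 1_{X_i\in\mathcal D'}$. The constructions do not use $\mathcal D'$.

### 4.1 Proof of the Main Result

We prove Theorems 4.1 and 4.2 from five lemmas, which are proved in Appendix A. Theorems 4.3, 4.4 and 4.5 are proved in Appendices B, C and D. The first lemma is the only one whose proof uses the form of the PDE.

**Lemma 4.9.** *For $h\in\mathcal H$,*
$$
\mathcal P(h)\le C\|h-u\|^2_{W(\mathcal D)},\qquad\|h-u\|_{W(U)}^2\le C(\mathcal P(h)+1).
$$
*If $\lambda_0,\lambda_b>0$, then $\|h-u\|^2_{W(U)}+\|h-u\|^2_{L^2(\mathcal D)}\le C\mathcal P(h)$.*

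The next two lemmas limit what a shallow network can fit.

**Lemma 4.10.** *Let $\chi\in C_c^\infty(U)$. For every $k$-ridge sum $f$ and every $\Lambda\ge1$,*
$$
\int_{|\omega|\le\Lambda}|\widehat{\chi f}(\omega)|\,d\omega\le C_\chi\sqrt{k\Lambda}\,\|f\|_{L^2(U)} .
$$

**Lemma 4.11.** *There is a random variable $Y_k$ with $\mathbb EY_k^2\le C\Phi(k)/N$ such that $|\mu(f)|\le Y_k\|f\|_{W(U)}$ for all $k$-ridge sums $f$ with $C^2$ profiles. If $n=1$, this holds for all $f\in C^2(\overline{\mathcal D})$.*

For the converse, write $\mathcal D-\mathcal D$ for the set of differences of points of $\mathcal D$. Call a smooth function $K$ an *$s$-spike* if $K(0)=1$, $|K|\le1$, and there is a box $\mathcal Q$ centred at $0$ with
$$
\|K\|^2_{W(\mathcal D-\mathcal D)}\le C/s,\qquad|\mathcal Q|\le C/s,\qquad|K|\le C/s\ \text{ on }(\mathcal D-\mathcal D)\setminus\mathcal Q .
$$

**Lemma 4.12.** *For every $k$, some $k$-ridge sum with smooth profiles is a $\Phi(k)$-spike.*

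**Lemma 4.13.** *There are $\rho_0>0$ and $M_1<M$ with the following property. Let $K$ be an $s$-spike, let $q\ge1$ be an integer with $\rho:=N/(qs)\le\rho_0$, and let $u_0$ be a deterministic function with $\|u_0-u\|_{C^2}\le\rho_0$. Let $I$ be the set of indices $i$ for which $X_i+2\mathcal Q$ contains at most $q$ sample points. Then*
$$
h=u_0+\frac1q\sum_{i\in I}z_iK(\cdot-X_i)\tag{5}
$$
*satisfies $|h|\le M_1$ on $\mathcal D$, and*
$$
\mathbb E\mathcal R(h)\le\sigma^2-\frac{\sigma^2-C\rho}{q}+C\|u_0-u\|_{C^2}^2 .\tag{6}
$$

**Proof of Theorems 4.1 and 4.2.**

*Step 1: the uniform inequality.* By Lemmas 4.9 and 4.11, every $h\in\mathcal S_k$ satisfies
$$
2|\mu(h-u)|\le2|\mu(u)|+CY_k\big(1+\sqrt{\mathcal P(h)}\big)\le\tfrac12\mathcal P(h)+\Xi,
$$
where $\Xi=2|\mu(u)|+C(Y_k+Y_k^2)$. Since $\mathbb E\mu(u)^2\le C/N$, this $\Xi$ has the stated mean, and (2) gives (3). For $n=1$ the argument applies to all of $\mathcal H$.

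Now suppose $\lambda_0,\lambda_b>0$. Fix a deterministic $h_0\in\mathcal S_k$ with $\mathcal P(h_0)\le\inf_{\mathcal S_k}\mathcal P+1/N$. For every $h\in\mathcal S_k$, Lemma 4.9 gives
$$
\|h-h_0\|_{W(U)}+\|h_0-u\|_{W(U)}\le C(\mathcal P(h)+1/N)^{1/2}.
$$
Let $Y'=|\mu(h_0-u)|/\|h_0-u\|_{W(U)}$, with $0/0=0$. The bounded density gives $\mathbb EY'^2\le C/N$. Since $h-h_0$ is a $2k$-ridge sum,
$$
2|\mu(h-u)|\le C(Y_{2k}+Y')(\mathcal P(h)+1/N)^{1/2}\le\tfrac12\mathcal P(h)+C(Y_{2k}^2+Y'^2+1/N).
$$
This proves (3) with $\mathbb E\,\Xi\le C\Phi(k)/N$. The upper bound in (4) follows from (3) and $\mathcal R\ge0$.

*Step 2: necessity.* If $\mathcal R(h)\le\sigma^2-\eta$ for some $h\in\mathcal S_k$, then (3) gives $\Xi+|\mathcal R(u)-\sigma^2|\ge\eta$. We have $\mathbb E|\mathcal R(u)-\sigma^2|\le Z^2/\sqrt N$. By Markov's inequality,
$$
(1-\delta)\eta\le C\big(\sqrt{\Phi(k)/N}+\Phi(k)/N\big).
$$
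Since $\eta<\sigma^2$, this gives the first claim of Theorem 4.1.

*Step 3: sufficiency.* Every polynomial of degree $\ell$ in $n+1$ variables is a sum of $\binom{\ell+n}{n}$ ridge polynomials (see Pinkus, 1999). As $u$ is smooth, Jackson's theorem gives, for large $k$, a $\lfloor k/2\rfloor$-ridge sum $u_0$ with $\|u_0-u\|_{C^2}\le C_rk^{-r}$ for every $r$. Apply Lemma 4.12 with $\lfloor k/2\rfloor$ terms to get an $s$-spike $K$ with $s\ge c\Phi(k)$. Translates of $K$ have the same directions as $K$. Hence (5) lies in $\mathcal S_k$ whenever $\rho\le\rho_0$.

Taking $q=1$ gives a member of $\mathcal S_k$ with
$$
\mathbb E\mathcal R(h)\le CN/\Phi(k).
$$
If $k$ is bounded or $N/s>\rho_0$, the same bound holds with $h=0$. Markov's inequality completes the proof of Theorem 4.1.

Finally, take $q=\lceil N/(\rho_1s)\rceil$ with a small constant $\rho_1\le\rho_0$. By (6),
$$
\sigma^2-\mathbb E\mathcal R(h)\ge\frac{\sigma^2}{2q}-C_rk^{-r}\ge c\min\{1,\Phi(k)/N\}-C_rk^{-r}.
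$$
For $k\ge N^\varepsilon$ and $r=2/\varepsilon$, the last term is $O(N^{-2})$. This proves the lower bound in (4). ∎

## 5 Conclusion

For the integrated PINN risk, a number of parameters linear in $N$ is not sufficient for a shallow network to fit below the noise level. The critical width is exponential in two space dimensions and superlinear in higher ones, for both HJB and Navier–Stokes. With a second hidden layer, linear size is sufficient for HJB when $n\ge3$. The protection that the residual gives against overfitting thus depends strongly on depth.

Our results keep a bound on the output of the network, and the constants depend on this bound and on the dimension. The constructions show that networks of low risk exist, but not that gradient methods find them. For tanh networks with unrestricted outer weights and $n\ge3$, we have located the critical width only between $cN^{n/(n-2)}$ and $N^{\gamma_n+o(1)}$.

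## Appendix A. Proofs of Intermediate Lemmas

**Proof of Lemma 4.9.** We use two standard estimates. On a box $O$, the Gagliardo–Nirenberg inequality on each time slice gives
$$
\big\||\nabla v|^2\big\|_{L^2(O)}\le C\|v\|_{L^\infty(O)}\|v\|_{W(O)}.\tag{7}
$$
For $O\Subset O'$, the interior estimate for the heat operator (Ladyženskaja et al., 1968) is
$$
\|w\|_{W(O)}\le C\big(\|(\partial_t-\Delta)w\|_{L^2(O')}+\|w\|_{L^2(O')}\big).\tag{8}
$$

Put $v=h-u$. Then $\mathcal Lh=\partial_tv-\Delta v+2\nabla u\cdot\nabla v+|\nabla v|^2$. The first claim follows from (7), the bound $|v|\le2M$, and the trace theorem for $H^1(\mathcal D)$.

For the others, use the Cole–Hopf transform $w=e^{-h}-e^{-u}$. It is bounded and satisfies
$$
(\partial_t-\Delta)w=-e^{-h}\mathcal Lh .
$$
We have $v=-\log(1+e^uw)$, where $1+e^uw=e^{-v}$ is bounded above and away from zero. The chain rule, (7) and (8) give
$$
\|v\|_{W(U)}\le C\|w\|_{W(U)}\le C\big(\sqrt{\mathcal P(h)}+\|w\|_{L^2(\mathcal D)}\big).\tag{9}
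$$
This proves the second claim.

Let $\varphi$ solve $-\partial_t\varphi-\Delta\varphi=w$, with $\varphi=0$ on $\Gamma_b$ and at $t=T$. A sine expansion in $x$ gives $\|\varphi\|_{W(\mathcal D)}\le C\|w\|_{L^2(\mathcal D)}$. Integration by parts yields
$$
\|w\|^2_{L^2(\mathcal D)}=\int_{\mathcal D}\varphi\,(\partial_t-\Delta)w+\int_{\Gamma_0}w\varphi-\int_{\Gamma_b}w\,\partial_{\mathrm n}\varphi .
$$
The $L^2$ norms of both traces of $\varphi$ are at most $C\|\varphi\|_{W(\mathcal D)}$, and $c|v|\le|w|\le C|v|$. So $\|w\|_{L^2(\mathcal D)}\le C\sqrt{\mathcal P(h)}$ when $\lambda_0,\lambda_b>0$. With (9), this proves the last claim. ∎

**Proof of Lemma 4.10.** Let $\mathbb B_r$ be the ball of radius $r$ about $0$ in $\mathbb R^d$. By a partition of unity, translation and scaling, we may replace $U$ by $\mathbb B_1$ and assume that $\chi$ is supported in $\mathbb B_{1/3}$. Let $f=\sum_jg_j(w_j\cdot X)$ with $|w_j|=1$ and $\|f\|_{L^2(\mathbb B_1)}=1$. Put $\ell=2\lceil6\Lambda\rceil$. Let $S$ be the orthogonal projection of $L^2(\mathbb B_1)$ onto the space $\Pi_\ell$ of polynomials of degree at most $\ell$, and let $f_0=Sf$.

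*Step 1: $f_0$ lies in a small translation-invariant space.* For a unit vector $w$, let $E_w$ be the orthogonal projection onto functions of $y=w\cdot X$. It averages over the slices $\{w\cdot X=y\}$ of the ball. Let $X'$ denote coordinates orthogonal to $w$. The average of $y^a(X')^\beta$ is $c_\beta y^a(1-y^2)^{|\beta|/2}$, and $c_\beta=0$ when $|\beta|$ is odd. Thus $E_w\Pi_\ell\subset\Pi_\ell$. As $E_w$ is self-adjoint, it commutes with $S$. Therefore $S$ maps each function of $w\cdot X$ to a polynomial in $w\cdot X$, and
$$
f_0\in\mathcal V:=\operatorname{span}\{(w_j\cdot X)^a:\ j\le k,\ 0\le a\le\ell\}.
$$
This space is invariant under translations and has dimension at most $k\ell+1$.

*Step 2: a reproducing filter.* Let $(e_a)$ be an orthonormal basis of $\mathcal V$ in $L^2(\mathbb B_{1/3})$. The integral of $\sum_ae_a^2$ over $\mathbb B_{1/3}$ is $\dim\mathcal V$. So some $X_*\in\mathbb B_{1/3}$ has $\sum_ae_a(X_*)^2\le Ck\ell$. Put $\phi=\mathbf 1_{\mathbb B_{1/3}}\sum_ae_a(X_*)e_a$. Then $\|\phi\|_2^2\le Ck\ell$, and $g(X_*)=\int\phi g$ for all $g\in\mathcal V$. Applying this to translates of $f_0$ gives
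$$
f_0(X)=G(X):=\int\phi(Y)\,(f_0\mathbf 1_{\mathbb B_1})(X+Y-X_*)\,dY\qquad(X\in\mathbb B_{1/3}).
$$
The function $G$ is a convolution of two $L^2$ functions. By Cauchy–Schwarz and Plancherel, $\|\hat G\|_1\le C\|\phi\|_2\|f_0\|_{L^2(\mathbb B_1)}\le C\sqrt{k\ell}$. Since $\chi f_0=\chi G$,
$$
\|\widehat{\chi f_0}\|_1\le C\|\hat\chi\|_1\|\hat G\|_1\le C_\chi\sqrt{k\Lambda}.
$$

*Step 3: the remainder.* Let $|\omega|\le\Lambda$. On $\mathbb B_1$, the Taylor polynomial of $e^{-i\omega\cdot X}$ of degree $\ell/2-1$ has error at most $\Lambda^{\ell/2}/(\ell/2)!\le2^{-\ell/2}$. By Jackson's theorem, $\chi$ is uniformly within $C_\chi\ell^{-d}$ of $\Pi_{\ell/2}$. So $\chi e^{-i\omega\cdot X}$ is within $C_\chi\Lambda^{-d}$ of a polynomial of degree at most $\ell$. The function $f-f_0$ is orthogonal to $\Pi_\ell$ and has norm at most one. Hence $|\widehat{\chi(f-f_0)}(\omega)|\le C_\chi\Lambda^{-d}$, and its integral over $|\omega|\le\Lambda$ is at most $C_\chi$. ∎

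**Proof of Lemma 4.11.** Fix $\chi\in C_c^\infty(U)$ equal to one on $\mathcal D'$, and let $\|f\|_{W(U)}\le1$. Put
$$
F=(1+\partial_t-\Delta)(\chi f)=\chi\,(f+\partial_tf-\Delta f)-2\nabla\chi\cdot\nabla f+(\partial_t\chi-\Delta\chi)f .
$$
Derivatives of $f$ are ridge sums with the same directions. So $F$ is a sum of $n+2$ terms, each a fixed cutoff times a $k$-ridge sum of bounded $L^2(U)$ norm. Plancherel and Lemma 4.10 give $\|\hat F\|_2\le C$ and $\|\hat F\|_{L^1(|\omega|\le\Lambda)}\le C\sqrt{k\Lambda}$. Let $p=2n$, with conjugate exponent $p'$. Interpolation gives
$$
\|\hat F\|_{L^{p'}(|\omega|\le\Lambda)}\le C(k\Lambda)^{1/2-1/p}.\tag{10}
$$

Let $m(\omega)=1+|\xi|^2+|\tau|$. Then $|\omega|\le m(\omega)$ and $|\widehat{\chi f}|\le\sqrt2\,|\hat F|/m$. Summing the $L^1$ bound over dyadic shells shows that $\widehat{\chi f}$ is integrable. Fourier inversion therefore gives
$$
|\mu(f)|\le C\int\frac{|\hat F|\,|\zeta|}{m}\,d\omega,\qquad\zeta(\omega)=\frac1N\sum_{l=1}^Nz_le^{i\omega\cdot X_l}.
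$$
By Hoeffding's inequality, $\mathbb E|\zeta(\omega)|^p\le CN^{-p/2}$ for every $\omega$. The set $\{m<R^2\}$ has volume at most $CR^{n+2}$, so for $R\ge1$,
$$
\int_{m<R^2}m^{-2}\,d\omega\le C\sum_{1\le2^j\le R}2^{j(n-2)}\le C\Phi(R^n).\tag{11}
$$

Put $R_j=2^jk^{1/n}$ and $A_j=\{R_j^2\le m<4R_j^2\}$ for $j\ge0$. Use Cauchy–Schwarz on $\{m<R_0^2\}$, and Hölder's inequality with (10) on each $A_j$. We obtain
$$
|\mu(f)|\le Y_k:=C\Big(\int_{m<R_0^2}\frac{|\zeta|^2}{m^2}\Big)^{1/2}+C\sum_{j\ge0}R_j^{-2}(kR_j^2)^{1/2-1/p}\|\zeta\|_{L^p(A_j)} .
$$
This variable does not depend on $f$. By (11), its first term has second moment at most $C\Phi(k)/N$. The $j$th summand has root mean square at most
$$
CN^{-1/2}\sqrt k\,R_j^{-1}(R_j^n/k)^{1/p}=CN^{-1/2}k^{1/2-1/n}\,2^{-j/2}.
$$
Summing over $j$ gives $\mathbb EY_k^2\le C\Phi(k)/N$.

If $n=1$, then $m^{-2}$ is integrable on $\mathbb R^2$. Cauchy–Schwarz then applies on the whole space, and no ridge structure is needed. ∎

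**Proof of Lemma 4.12.** If $n=1$ or $k$ is bounded, take $K\equiv1$. Assume now that $n\ge2$ and $k$ is large.

*Step 1: spikes without ridge structure.* Let $\kappa$ be a Schwartz function with $\kappa(0)=1$ and $|\kappa|\le1$. Put $\kappa_R(x,t)=\kappa(Rx,R^2t)$. Estimating one factor in $L^\infty$ and the other in $L^1$ gives
$$
|\langle\kappa_R,\kappa_{R'}\rangle_{W(\mathbb R^d)}|\le CR^2(R')^{-n}\qquad(1\le R\le R').
$$
The box $\mathcal Q_R=\{|x|_\infty\le R^{-1+1/d},\ |t|\le R^{-2+1/d}\}$ has volume $2^dR^{-n-1}$ and shrinks as $R$ grows. Outside it, $|\kappa_R|\le C_rR^{-r}$ for every $r$. It follows that
$$
\kappa_R\text{ is an }R^{n-2}\text{-spike if }n\ge3,\qquad\frac1J\sum_{a=J+1}^{2J}\kappa_{2^a}\text{ is a }J\text{-spike if }n=2,\tag{12}
$$
with boxes $\mathcal Q_R$ and $\mathcal Q_{2^J}$ respectively.

*Step 2: discretising the directions.* Let $\alpha(\tau)$ and $\beta(\xi)$ be smooth radial probability densities, supported in $1\le|\tau|\le2$ and $1/2\le|\xi|\le1$. Write $\check\beta(x)=\int\beta(\xi)e^{i\xi\cdot x}d\xi$, define $\check\alpha$ likewise, and take $\kappa(x,t)=\check\beta(x)\check\alpha(t)$. With $c_0=\pi/(4B)$, define
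$$
K_R(x,t)=\sum_{j\in\mathbb Z^n}G_j(c_0j\cdot x+R^2t),\qquad G_j(y)=\int\alpha(\tau)\Big(\frac{c_0|\tau|}R\Big)^n\beta\Big(\frac{c_0\tau j}R\Big)e^{i\tau y}\,d\tau.\tag{13}
$$
The profiles are real and vanish unless $|j|\le R/c_0$. So $K_R$ is a sum of $O(R^n)$ ridge functions. The coefficients of the exponentials are nonnegative, so $|K_R|\le K_R(0)$. Poisson summation in $j$ gives
$$
K_R(x,t)=\int\alpha(\tau)e^{i\tau R^2t}\sum_{l\in\mathbb Z^n}\check\beta\Big(R\Big(x+\frac{8Bl}{|\tau|}\Big)\Big)\,d\tau .
$$
The term $l=0$ is $\kappa_R$. If $l\ne0$ and $|x|_\infty\le2B$, the argument of $\check\beta$ has length at least $2BR|l|_\infty$. Hence $K_R-\kappa_R=O(R^{-r})$ in $C^2(\mathcal D-\mathcal D)$ for every $r$.

We may therefore replace each $\kappa_R$ in (12) by $K_R/K_R(0)$. For $n\ge3$, take $R=ck^{1/n}$. For $n=2$ the sum has $O(16^J)$ ridge terms, and we take $J=\lfloor c\log k\rfloor$. ∎

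**Proof of Lemma 4.13.** Put $v=h-u_0$ and fix $X\in\mathcal D$. If $X-X_i$ and $X-X_j$ both lie in $\mathcal Q$, then $X_j\in X_i+2\mathcal Q$. So at most $q$ indices $i\in I$ have $X-X_i\in\mathcal Q$. Every other term of the sum in (5) is at most $CZ/s$ in size. Thus $|v|\le Z(1+C\rho)$, and $|h|\le M_1<M$ for small $\rho_0$.

By Markov's inequality, $\mathbb P(1\notin I\mid X_1,z_1)\le CN|\mathcal Q|/q\le C\rho$. Hence
$$
\sigma_I^2:=\mathbb E[z_1^2\mathbf 1_{1\in I}]\ge\sigma^2-C\rho .
$$
Given the points $X_i$, the set $I$ is fixed and the $z_i$ are independent with mean zero. All cross terms therefore vanish, and
$$
\mathbb E\mu(v)=\frac{\sigma_I^2}q,\qquad\mathbb E\|v\|_N^2\le\frac{\sigma_I^2}{q^2}+\frac{CN}{q^2s},\qquad\mathbb E\|v\|_{W(\mathcal D)}^2\le\frac{CN}{q^2s}.
$$
The second estimate uses the bounded density and $\|K\|_{L^2(\mathcal D-\mathcal D)}^2\le C/s$. Both $\mu(u_0-u)$ and the empirical inner product of $u_0-u$ with $v$ have mean zero. Substituting into (2), and bounding $\mathcal P(h)$ by Lemma 4.9, gives
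$$
\mathbb E\mathcal R(h)\le\sigma^2-\Big(2-\frac1q\Big)\frac{\sigma_I^2}q+\frac{C\rho}q+C\|u_0-u\|^2_{C^2}.
$$
This implies (6). ∎

## Appendix B. The Critical Width for Tanh Networks

We prove Theorem 4.3. The lower bound for $n=2$ follows from $\mathcal T_k\subset\mathcal S_k$.

### B.1 Lower Bound for $n\ge3$

Let $k\le N^{\gamma_n-\varepsilon}$ with $\varepsilon>0$. We will find a random variable $Y$ with $\mathbb EY^2\to0$ such that
$$
|\mu(h)|\le Y(1+\|h\|_{W(U)})\qquad\text{for all }h\in\mathcal T_k.\tag{14}
$$
Steps 1 and 2 of Section 4.1 then show that the probability of reaching risk $\sigma^2-\eta$ tends to zero.

Keep $\chi$, $m$ and $\zeta$ from the proof of Lemma 4.11, and put $f=\chi h$. Let $\psi\neq0$ be a real, even Schwartz function with $\hat\psi$ supported in $1/2\le|\lambda|\le2$. For $\Lambda>0$, $\theta\in\mathbb S^{d-1}$ and $b\in\mathbb R$, set
$$
\psi_{\Lambda,\theta,b}(X)=\Lambda^{1/2}\psi(\Lambda(\theta\cdot X-b)),\qquad \mathsf Tf=\int f\psi_{\Lambda,\theta,b},\qquad \mathsf T\mu=\mu(\psi_{\Lambda,\theta,b}).
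$$
Let $dV=\Lambda^{d-1}d\Lambda\,d\theta\,db$. Plancherel in $b$ gives
$$
\int \mathsf Tf\,\mathsf T\mu\,db=\frac1{2\pi\Lambda}\int\hat f(\lambda\theta)\,\zeta(\lambda\theta)\,\hat\psi(\lambda/\Lambda)^2\,d\lambda .
$$
We have $\int\Lambda^{d-2}\hat\psi(\lambda/\Lambda)^2d\Lambda=c|\lambda|^{d-1}$, and $\hat f$ is integrable by the proof of Lemma 4.11. Integrating over $(\Lambda,\theta)$ therefore gives a positive constant times $\mu(f)$. The same computation applies to $|\mathsf Tf|^2$, where we use $m(\Lambda\theta)\le4m(\lambda\theta)$ on the support of $\hat\psi(\lambda/\Lambda)$. Thus
$$
|\mu(h)|\le C\int|\mathsf Tf|\,|\mathsf T\mu|\,dV,\qquad\int m(\Lambda\theta)^2|\mathsf Tf|^2\,dV\le C\|h\|_{W(U)}^2.\tag{15}
$$

**Lemma B.1.** *Let $g(X)=\tanh(a(\theta_*\cdot X-b_*))$ with $|\theta_*|=1$, or let $g$ be a constant in $[-1,1]$. Let $1\le L\le\Lambda$. If $(\theta,b)$ is at distance at least $CL/\Lambda$ from both points $\pm(\theta_*,b_*)$, then $|\mathsf T(\chi g)|\le C_r\Lambda^{1/2}L^{-r}$ for every $r$, uniformly in $a$.*

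*Proof.* The function $\psi$ has Schwartz antiderivatives of every order. Suppose first that some unit vector $e\perp\theta_*$ has $e\cdot\theta\ge L/\Lambda$. Since $\partial_eg=0$, integrating by parts $r$ times along $e$ gives the bound.

Otherwise, after a change of sign, $|\theta-\theta_*|\le2L/\Lambda$. The hypothesis then makes $|b-b_*|$ a large multiple of $L/\Lambda$. So $|\theta_*\cdot X-b_*|\ge L/\Lambda$ on the slab $\{X\in U:|\theta\cdot X-b|\le L/\Lambda\}$. Insert a smooth cutoff in the variable $\Lambda(\theta\cdot X-b)/L$, supported in this slab and equal to one on its middle half. The part removed is $O(\Lambda^{1/2}L^{-r})$ by the decay of $\psi$.

On the slab, derivatives of $g$ of order $j$ are $O((\Lambda/L)^j)$, because $|y^j\tanh^{(j)}(y)|\le C_j$. The same holds for $\chi$ and for the cutoff. Integrating by parts $r$ times along $\theta$ gains the factor $\Lambda^{-r}(\Lambda/L)^r=L^{-r}$. ∎

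Fix a small $\epsilon\in(0,1/(2d))$ and put $R=N^{(1-\epsilon)/(n-2)}$. We split the first integral in (15) into three parts.

*Low frequencies.* We have $\int\mathbb E|\mathsf T\mu|^2db\le C/N$. By Cauchy–Schwarz, (11) and (15), the region $m(\Lambda\theta)<R^2$ contributes at most $Y^{(1)}\|h\|_{W(U)}$, where $Y^{(1)}$ does not depend on $h$ and has second moment at most $CR^{n-2}/N=CN^{-\epsilon}$.

In the remaining region, $\Lambda\ge R/2$ and $m(\Lambda\theta)\ge\max\{R^2,\Lambda\}$. Let $E$ be the part of this region where the hypothesis of Lemma B.1, with $L=\Lambda^\epsilon$, fails for at least one neuron of $h$.

*High frequencies outside $E$.* Here $|\mathsf Tf|\le C_rN^A\Lambda^{1/2-\epsilon r}$. Also $\int|\mathsf T\mu|\,db\le C\Lambda^{-1/2}$. The contribution is at most $C_rN^A\int_{R/2}^\infty\Lambda^{d-1-\epsilon r}d\Lambda$, which is $o(1)$ for large $r$.

*High frequencies in $E$.* Consider a dyadic shell $\Sigma=\{\Lambda_0\le\Lambda<2\Lambda_0\}$. The pair $(\theta,b)$ ranges over a manifold of dimension $d$, so $V(E\cap\Sigma)\le Ck\Lambda_0^{\epsilon d}$. Let $p=2/\epsilon$ and $\varsigma=z_1\psi_{\Lambda,\theta,b}(X_1)$. Rosenthal's inequality states that
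$$
\mathbb E|\mathsf T\mu|^p\le C_p\big(N^{-p/2}(\mathbb E\varsigma^2)^{p/2}+N^{1-p}\,\mathbb E|\varsigma|^p\big).
$$
The density of $\theta\cdot X_1$ is bounded, so $\mathbb E\varsigma^2\le C$. Moreover $\int\mathbb E\varsigma^2db\le C$ and $\int\mathbb E|\varsigma|^pdb\le C_p\Lambda^{p/2-1}$. Hence
$$
\big(\mathbb E\|\mathsf T\mu\|_{L^p(\Sigma)}^p\big)^{1/p}\le C_p\Lambda_0^{d/p}N^{-1/2}(1+\Lambda_0/N)^{1/2}.
$$
By Hölder's inequality and (15), the set $E$ contributes at most $Y^{(2)}\|h\|_{W(U)}$, where
$$
Y^{(2)}=C\sum_\Sigma\frac{(k\Lambda_0^{\epsilon d})^{1/2}}{\max\{R^2,\Lambda_0\}}\,\|\mathsf T\mu\|_{L^p(\Sigma)} .
$$
This variable does not depend on $h$. The moment bounds for its terms decay geometrically on both sides of $\Lambda_0=R^2$, so its root mean square is at most
$$
C_\epsilon\sqrt k\,R^{2\epsilon d}\big(N^{-1/2}R^{-2}+N^{-1}R^{-1}\big).
$$
At $\epsilon=0$ we have $\min\{NR^4,N^2R^2\}=N^{\gamma_n}$. The last display therefore tends to zero when $\epsilon$ is small compared with $\varepsilon$. This proves (14).

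### B.2 Upper Bound

Shallow tanh networks are dense in $C^2(\overline{\mathcal D})$ (Pinkus, 1999, Theorem 4.1). Fix one, $u_0$, close to $u$ and independent of $N$. Use (5) with $q=1$ and the spike built from (13). For $n\ge3$, take $R=N^{(1+\epsilon)/(n-2)}$ and $L=N^\epsilon$ with small $\epsilon>0$. For $n=2$, take $J=\lceil C'N\rceil$ and $L=2^J$. By (6), the expected risk is below any prescribed positive constant once $u_0$ is close enough to $u$ and $C'$ and $N$ are large. It remains to replace the translates of $K_R$ by tanh neurons.

The Fourier transforms of the functions $R^nG_j$ are supported in $1\le|\tau|\le2$. Each of their derivatives is bounded uniformly in $R$ and $j$. The Fourier transform of $\tanh'$ is $\pi\tau/\sinh(\pi\tau/2)$, which has no zeros. Dividing by it and integrating by parts gives $G_j=F_j*\tanh$, where the functions $R^nF_j$ form a bounded set in the Schwartz space. With $w_j=(c_0j,R^2)$,
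$$
G_j(w_j\cdot(X-X_i))=\int F_j(b-w_j\cdot X_i)\tanh(w_j\cdot X-b)\,db .
$$
Replace this integral by its Riemann sum over the points $b\in L^{-1}\mathbb Z$ with $|b-w_j\cdot X_i|\le L$. By Poisson summation and the decay of $F_j$, the error in $C^2(\overline{\mathcal D})$ is at most $C_rR^{4-n}L^{-r}$. Summed over $i$ and $j$, it is at most $C_rNR^4L^{-r}$. For large $r$ this tends to zero, also when $n=2$, where $R\le L^2$ at every scale used. The new network is therefore bounded by $M$, and its expected risk differs from that of (5) by $o(1)$.

The absolute values of its outer weights sum to $O(N)$. Since $|w_j\cdot X_i|\le CR^2$ and $L\le R^2$, each direction uses $O(L^2\min\{N,R^2\})$ distinct biases. Each scale $R$ thus uses $O(R^nL^2\min\{N,R^2\})$ neurons. The total is $N^{\gamma_n+O(\epsilon)}$ for $n\ge3$ and $e^{O(N)}$ for $n=2$. Markov's inequality finishes the proof. ∎

## Appendix C. Networks with Two Hidden Layers

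**Proof of Theorem 4.4.** Apply (12) to the Schwartz function $\kappa(x,t)=1-\tanh(|x|^4+t^2)$. Take $R^{n-2}=C_\varepsilon N$ if $n\ge3$, and $J=\lceil C_\varepsilon N\rceil$ if $n=2$. Let $u_0$ be a fixed shallow tanh network close to $u$ in $C^2$. Lemma 4.13 with $q=1$ gives a predictor with $|h|\le M_1$ and $\mathbb E\mathcal R(h)\le\varepsilon/2$. It has the form
$$
h=a_0+\sum_la_l\tanh(P_l(X)),\qquad P_l\in\Pi_4 ,
$$
with $O_\varepsilon(N)$ terms if $n\ge3$ and $O_\varepsilon(N^2)$ terms if $n=2$.

Fix $w_1,\dots,w_{k_0}$ such that the powers $(w_j\cdot X)^a$, $0\le a\le4$, span $\Pi_4$. Fix $b$ with $\tanh^{(a)}(b)\ne0$ for $0\le a\le4$. As the step tends to zero, the $a$th forward difference quotient of $y\mapsto\tanh(y\,w_j\cdot X+b)$ at $y=0$ converges in $C^2(\overline{\mathcal D})$ to $\tanh^{(a)}(b)(w_j\cdot X)^a$.

So linear combinations of one first layer of $5k_0$ neurons approximate all the $P_l$ to any accuracy. For a small enough step, the resulting network stays in $\mathcal H$ and its risk changes by at most $\varepsilon/2$. Each neuron of the second layer has $O(1)$ parameters, which gives the stated counts. ∎

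## Appendix D. The Navier–Stokes Equations

**Proof of Theorem 4.5.**

*Necessity.* Lemma 4.11 applies to each component of $h$. It therefore suffices to prove
$$
\|h\|_{W(U)}\le C(1+\|\mathsf r\|_{L^2(\mathcal D)}),\tag{16}
$$
where $\mathsf r$ is the residual. Let $\chi\in C_c^\infty(\mathcal D)$. Testing the residual against $\chi^2h$ and using $\operatorname{div}h=0$ gives
$$
\nu\int\chi^2|\nabla h|^2=\int\frac{|h|^2}2(\partial_t+\nu\Delta)\chi^2+\int\Big(\frac{|h|^2}2+\mathsf p\Big)h\cdot\nabla\chi^2+\int\chi^2\,\mathsf r\cdot h .
$$
Both $h$ and $\mathsf p$ are bounded. So $\nabla h$, and hence $\mathsf f:=\mathsf r-(h\cdot\nabla)h$, has $L^2$ norm at most $C(1+\|\mathsf r\|_2)$ on each compact subset of $\mathcal D$.

The field $\partial_th-\nu\Delta h=\mathsf f-\nabla\mathsf p$ is divergence-free in the sense of distributions. Testing it against $\nabla(\chi^2\mathsf p)$ gives
$$
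\int\chi^2|\nabla\mathsf p|^2=\int\mathsf f\cdot\nabla(\chi^2\mathsf p)-2\int\chi\mathsf p\,\nabla\chi\cdot\nabla\mathsf p .
$$
By Young's inequality, $\|\chi\nabla\mathsf p\|_2\le C(1+\|\mathsf r\|_2)$. Now (8), for the operator $\partial_t-\nu\Delta$, yields (16).

*Sufficiency.* Take $\mathsf p=\mathsf p_*$, or a polynomial approximation of it if the pressure is also to be a shallow network. With $v=h-u$ we have $(h\cdot\nabla)h-(u\cdot\nabla)u=(h\cdot\nabla)v+(v\cdot\nabla)u$. So for $|h|\le M$,
$$
\mathcal P\le C\|v\|_{W(\mathcal D)}^2+C\|\nabla(\mathsf p-\mathsf p_*)\|_2^2 ,
$$
and the last term is $O(k^{-r})$ for every $r$.

In (13), replace $\beta(\xi)$ by the positive semidefinite matrix
$$
\frac n{n-1}\,\beta(\xi)\Big(\mathrm{Id}-\frac{\xi\xi^\top}{|\xi|^2}\Big),
$$
whose integral is $\mathrm{Id}$. Then $j^\top G_j=0$, so every column of $K_R$ is divergence-free. The matrix $K_R(0)$ commutes with all signed permutation matrices and is therefore scalar. Also $-K_R(0)\preceq K_R(X)\preceq K_R(0)$. After normalisation, the proofs of Lemmas 4.12 and 4.13 apply with $K(0)=\mathrm{Id}$, operator norms in place of absolute values, and terms $K(\cdot-X_i)z_i$ in (5).

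Finally, the Poincaré lemma writes $u$ as the divergence of a smooth antisymmetric matrix field. Approximating this field by antisymmetric polynomial fields in $C^3$ gives a divergence-free $\lfloor k/2\rfloor$-ridge sum $u_0$ with $\|u_0-u\|_{C^2}\le C_rk^{-r}$. Step 3 of Section 4.1 completes the proof. ∎
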